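# Exact Termination of ℓ₁-Regularized Boosting over Products of Features Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**

An ℓ₁ penalty gives boosting a stopping rule, which certifies optimality even when the hypothesis class is infinite. We ask whether the rule is ever met when the hypotheses are all products of the raw features. For totally corrective boosting with the log-loss, exact optimization and exact selection of top-scoring features, the question is undecidable. There is one fixed training set, with three rational features in [−1, 1], on which no algorithm can tell from the regularization parameter whether the booster, started from the bias feature, stops. This holds for the AdaBoost, GradBoost and edge scores, and such a set exists for every fixed number of features induced per round. Throughout the construction a single raw feature forms an optimal model. With seven raw features, undecidability also holds from the empty model. The proof shows that induction and pruning can execute any FRACTRAN program on the degree of the active feature.

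**Keywords:** Boosting, feature induction and pruning, stopping criteria, undecidability.

## 1. Introduction and problem setting

Boosting builds a predictor a few hypotheses at a time, so it can work with classes that are too large to list. Its user must then decide when to stop. Duchi and Singer (2009) let a sparsity-promoting penalty make this decision. Their boosters score and induce new features, prune old ones, and terminate when no feature can lower the penalized loss.

Their convergence theorem (Theorem 11) assumes finitely many hypotheses. They note, however, that the termination condition remains a valid certificate for infinite classes, and their regression experiments use such a class: all products of raw features scaled to [0, 1] or [−1, 1]. There the booster starts from a bias feature, adds eight features per round, re-optimizes all weights, and stops after a few dozen features. One would like a theorem behind this behavior, such as a bound on the number of rounds or a test that recognizes the terminating runs. We show that for the log-loss no computable bound and no such test exist.

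The setting is as follows. We are given examples $(\boldsymbol x_i,y_i)\in[-1,1]^d\times\{-1,+1\}$, $i=1,\dots,m$. The hypotheses are the monomials in the $d$ raw features. They include the constant monomial $1$, called the bias, which is penalized like the others. A model is a finitely supported vector $\boldsymbol w$ with predictions $F_i=\sum_h w_h h(\boldsymbol x_i)$ and objective

$$Q(\boldsymbol w)=\sum_{i=1}^m\log\left(1+e^{-y_iF_i}\right)+\lambda\|\boldsymbol w\|_1 .$$

With importance weights $q_i=1/(1+e^{y_iF_i})$, the correlations, edge and violation of $h$ are

$$\mu^\pm(h)=\sum_{i:\ \pm y_ih(\boldsymbol x_i)>0}q_i|h(\boldsymbol x_i)|,\qquad g(h)=\mu^+(h)-\mu^-(h),\qquad V(h)=\big[\,|g(h)|-\lambda\,\big]_+ .$$

We consider three scores:

$$\begin{aligned}
&\text{edge:} && V(h),\\
&\text{GradBoost:} && 2V(h)^2\Big/\sum\nolimits_i h(\boldsymbol x_i)^2,\\
&\text{AdaBoost:} && \max_\delta\ \left[\mu^+(h)(1-e^{-\delta})+\mu^-(h)(1-e^{\delta})-\lambda|\delta|\right].
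\end{aligned}$$

The first is the usual rule in column generation. The other two are Eqs. (37) and (36) of Duchi and Singer. Each score is zero if $V(h)=0$ and positive otherwise.

```
INPUT: training set; regularization λ; a score; batch size B
SET A = {1}
FOR t = 1, 2, ...
    // Weight update and pruning
    SET w to a minimizer of Q among models supported on A
    REMOVE from A any, all or none of the monomials of weight zero
    // Termination condition
    IF V(h) = 0 for every monomial h, STOP
    // Induction
    ADD to A the B top-scoring monomials, breaking ties arbitrarily
```
Figure 1: Totally corrective ℓ₁-regularized boosting over products of features.

The booster is given in Fig. 1. Over an infinite class a top score need not be attained. In the runs we construct it always is, and we identify the maximizers explicitly. Thus the undecidability comes from iterating the rounds, each of which is simple.

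In our main construction, the model always has one nonzero weight until the last round. It sits alternately on a power of one raw feature and on a power of another. When the active power has degree $k$, the residuals favor the degrees $rk$, where $r$ ranges over a fixed list of fractions. Degrees are integers, so the weak learner in effect tests $k$ for divisibility. This suffices to run Conway's language FRACTRAN. The parameter $\lambda$ sets the first degree. When the program halts, the booster induces the optimal feature and stops.

Sec. 2 builds the training set, and Sec. 3 describes its single-feature models. Sec. 4 analyzes one step of the simulation, and Sec. 5 the first round. Sec. 6 states and proves the main theorems and shows that two of their assumptions are needed. Two technical proofs are in the appendices.

**Related work:** Totally corrective boosting was developed by Demiriz et al. (2002) and Warmuth et al. (2006), among others. For infinite classes, Rätsch et al. (2002) and Rosset et al. (2007) study the existence of sparse solutions and algorithms for finding them. Rudin et al. (2004) treat unregularized AdaBoost as a dynamical system and exhibit cycles.

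The closest lower bounds concern active-set methods on finitely many variables. The Lasso path can have exponentially many pieces (Mairal and Yu, 2012), and Wolfe's method can take exponentially many steps (De Loera et al., 2018). Disser and Mosis (2026) extend the latter bound to Wolfe's original insertion rule and to the Lawson–Hanson algorithm. They also show that it is PSPACE-hard to decide whether that rule ever uses a given point. The idea of running a computation inside an optimizer's trajectory appears earlier for the simplex method (Disser and Skutella, 2015; Fearnley and Savani, 2015). All these methods terminate, and their hard instances grow in size. Here the data are fixed and termination itself is in question.

Andrade et al. (2023) prove Turing completeness for replicator dynamics in games. Bastounis et al. (2021) prove non-computability results for the Lasso with inexactly given input, whereas our input is rational and the optimal feature is known. We know of no earlier undecidability result for boosting. We borrow the model of computation from Conway (1972, 1987). Controlling the sign of a polynomial through its dominant terms is the device behind patchworking (Viro, 2001).

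## 2. Encoding a program in a training set

A FRACTRAN program is a list $\Pi=(f_1,\dots,f_J)$ of positive fractions. Its state is a positive integer $n$. The fraction $f_j$ is *applicable* if $f_jn$ is an integer. One step multiplies $n$ by the first applicable fraction, and the program halts if there is none. Conway's simulation of register machines, applied to a universal one (Minsky, 1967), gives the only result on computability that we need.

**Theorem 1 (Conway, 1987)** *There are a FRACTRAN program and a computable map $e\mapsto n(e)$ such that the program halts from $n(e)$ if and only if the $e$-th Turing machine halts.*

Fix a batch size $B$ and a program $\Pi$ whose numerators and denominators are coprime to 6. Replace each fraction by $B$ consecutive copies. Multiply the copies by nonnegative powers of 3 so that the resulting list satisfies

$$2\le r_1<r_2<\dots<r_{JB}.$$

Powers of 3, in a fraction or in the state, do not affect applicability.

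Let $D=2JB$. List the numbers $r_s$ and their reciprocals as $\sigma_1<\dots<\sigma_D$, and write $\sigma_j=p_j/p'_j$ with positive integers $p_j,p'_j$. Put $G=1+2\sum_j(p_j+p'_j)$ and fix an integer $M\ge G(1+r_{JB})+1$. For $j=0,1,\dots,D$ define

$$\alpha_j=M+1+2\sum_{i\le j}p_i,\qquad \beta_j=M+1+2\sum_{i>j}p'_i .$$

For half-integers $j=\frac12,\dots,D-\frac12$, define $\alpha_j$ and $\beta_j$ by averaging the two neighboring values. All these exponents are integers in $[M+1,M+G]$. For a small rational $\varepsilon>0$ set

$$a_j=\varepsilon^{\alpha_j},\qquad b_j=\varepsilon^{\beta_j},\qquad \rho=\varepsilon^M .$$

Constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $\Pi$ and $B$, and $\Theta(\cdot)$ denotes a positive quantity. A term $o(1)$ tends to zero with $\varepsilon$, uniformly over all degrees and all the values of $\lambda$ considered below. Our statements hold for all sufficiently small $\varepsilon$, and we fix one such value.

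The next lemma is the divisibility test.

**Lemma 2 (Resonance)** *For integers $k,l\ge1$, let $T_j=a_j^kb_j^l$ and $T(k,l)=\max_jT_j$. For any factors $\omega_j=1+o(1)$,*

$$\sum_{j\text{ integer}}\omega_jT_j-4\sum_{j\text{ half-integer}}\omega_jT_j=
\begin{cases}(-2+o(1))\,T(k,l)&\text{if } l/k\in\{\sigma_1,\dots,\sigma_D\},\\ (1+o(1))\,T(k,l)&\text{otherwise.}\end{cases}$$

**Proof** We have $T_j=\varepsilon^{E_j}$ with $E_j=\alpha_jk+\beta_jl$. For integer $j\ge1$,

$$E_j-E_{j-1/2}=E_{j-1/2}-E_{j-1}=p_jk-p'_jl .$$

This is an integer with the sign of $\sigma_j-l/k$. If $l/k$ is none of the $\sigma_j$, then $E_j$ is minimized at a single index, which is an integer. If $l/k=\sigma_j$, it is minimized exactly at $j-1$, $j-\frac12$ and $j$, whose coefficients add up to $1-4+1=-2$. Every other $T_j$ is at most $\varepsilon T(k,l)$. ■

The training set is given in Fig. 2. Its raw features are named $u,v,z$. It consists of $m_0=8D+7\ge23$ *small* examples and $N=4m_0$ *anchors*, so $m=5m_0=80JB+35$. Every monomial equals 1 on the anchors. Every coordinate of a small example has absolute value at most $\rho$.

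| Instance $(u,v,z)$ | Labels, one per copy | Range |
|---|---|---|
| $(1,1,1)$ | $N$ times $+$ | anchors |
| $(a_j,b_j,0)$ | $-$ | $j=0,\dots,D$ |
| $(a_j,0,0)$ | $+$ | $j=0,\dots,D$ |
| $(0,b_j,0)$ | $+$ | $j=0,\dots,D$ |
| $(-a_j,b_j,0)$ | $+,+,-,-$ | $j=\frac12,\dots,D-\frac12$ |
| $(\rho,0,0)$ | $-$ | |
| $(-\rho,0,0)$ | $+,-,-$ | |
| $(\rho^2,\rho^2,0)$ | $-$ | |
| $(0,0,0)$ | $D-1$ times $-$ | |

Figure 2: The training set for the program $\Pi$.

We parameterize the regularization as

$$\lambda=\frac{N-1-m\theta}{2},\qquad 0<\theta\le\frac1{m_0},\tag{1}$$

so that $N/2-3\le\lambda<N/2$.

## 3. Models with a single feature

Write $\sum'$ for a sum over the small examples, and put $|h|=\sum'|h(\boldsymbol x_i)|$. Define the *cost* of a monomial as $c(h)=-\frac12\sum' y_ih(\boldsymbol x_i)$. Multiples of $z$ vanish on the small examples and have cost zero. For the other monomials, Fig. 2 gives, with $k,l\ge1$,

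$$\begin{aligned}
c(1)&=\tfrac12, & c(u^k)&=\tfrac12\rho^{2k}+\rho^k\,\mathbf 1\{k\text{ even}\},\\
c(v^l)&=\tfrac12\rho^{2l}, & c(u^kv^l)&=\tfrac12\rho^{2(k+l)}+\tfrac12\sum_{j\text{ integer}}a_j^kb_j^l .
\end{aligned}\tag{2}$$

In particular, $c(h)\ge\frac12\rho^{2\deg h}$ whenever $z$ does not divide $h$.

Consider the model with weight $w$ on $h$ and no other feature. Since $y_iq_i=\frac12(y_i-\tanh(F_i/2))$, the edge of any monomial $h'$ is

$$g(h')=\frac N2\left(1-\tanh\frac w2\right)-P(h'),\qquad
P(h')=c(h')+\frac12\sum{}'\tanh\left(\frac{w\,h(\boldsymbol x_i)}2\right)h'(\boldsymbol x_i).\tag{3}$$

We call $P(h')$ the *price* of $h'$ under this model. A lower price means a larger edge.

**Lemma 3** *Let $h$ be $1$, $z$, or an odd power of $u$ or of $v$. There is a weight $w>0$ at which $g(h)=\lambda$. The resulting model, called the fitted model of $h$, has the following properties.*

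*(a) If $h=1$ then $\tanh(w/2)=\theta$. Otherwise $\frac12\le N\tanh(w/2)\le6$, so $w=\Theta(1)$.*

*(b) Every monomial $h'$ has $g(h')=\lambda+P(h)-P(h')>0$. Hence $V(h')=[P(h)-P(h')]_+$.*

*(c) Multiples of $z$ have price zero. The monomials $u^kv^l$ with $k,l\ge1$, and $u^l$ with $l\ge2$ even, have positive price.*

**Proof** By Eqs. (1) and (3), the condition $g(h)=\lambda$ reads

$$N\tanh(w/2)+2P(h)=1+m\theta\in(1,6].$$

For $h=1$ we have $2P(h)=1+m_0\tanh(w/2)$, so the solution is $\tanh(w/2)=\theta$. For the other choices, $0\le P(h)=O(\rho)$ for all $w\ge0$. The intermediate value theorem then gives (a). In all cases $\tanh(w/2)\le6/N$.

We have $|P(h')|=|\sum' y_iq_ih'(\boldsymbol x_i)|\le m_0$. Therefore $g(h')\ge N/2-3-m_0>0$, which gives (b).

The first claim of (c) is immediate. For the second, Eq. (3) gives $P(h')\ge c(h')-3|h'|/N$. Let $h'=u^kv^l$. Each half-integer term $a_j^kb_j^l$ is the geometric mean of its two neighbors, so the half-integer terms sum to at most the sum of the integer terms. Hence $|h'|\le10c(h')$, and $N>30$ gives $P(h')>0$. For $h'=u^l$ with $l$ even, $|h'|\le m_0\rho^l\le m_0c(h')$, and $3m_0/N<1$. ■

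We will repeatedly use the following standard facts. A model minimizes $Q$ over $A$ exactly when $|g|\le\lambda$ on $A$ and $g(h)=\lambda\operatorname{sign}(w_h)$ on its support. The loss is strictly convex in the predictions, so all minimizers over $A$ have the same predictions, edges and scores. In particular, a monomial with $|g|<\lambda$ has weight zero in all of them.

Under the fitted model of $z$, we have $P(h')=c(h')\ge0=P(z)$ for every $h'$. This model therefore satisfies the termination condition and minimizes $Q$ globally.

The three scores normalize the violation differently. The next lemma, proved in Appendix A, lets us treat them together.

**Lemma 4 (Comparison of scores)** *Under a fitted model, if $V(h')>(1+3|h'|)\,V(h'')$, then $h'$ has a strictly larger score than $h''$ for each of the three scores.*

## 4. Simulation by feature induction and pruning

In this section $h$ is $u^k$ or $v^k$ with $k$ odd, and prices refer to its fitted model. On the small examples $|h(\boldsymbol x_i)|\le\rho^k$, and $w=\Theta(1)$. We can therefore linearize Eq. (3):

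$$P(h')=c(h')+\frac w4\sum{}'\omega_i\,h(\boldsymbol x_i)h'(\boldsymbol x_i)=c(h')+O\big(\rho^{k+\deg h'}\big),\tag{4}$$

where $\omega_i=1+o(1)$ is the same for all copies of an instance. In particular $P(h)=\Theta(\rho^{2k})$. Hence $V(z)=P(h)>0$, and the booster does not stop at this model.

We first show that $h$ displaces all features of lower degree.

**Lemma 5 (Pruning)** *If $z$ does not divide $h'$ and $\deg h'<k$, then $P(h')>P(h)$. If $A$ consists of $h$ and such monomials, then the fitted model of $h$ is the unique minimizer of $Q$ over $A$.*

**Proof** Let $e=\deg h'\le k-1$. Eqs. (2) and (4) give

$$P(h')\ge\left(\tfrac12-O(\rho)\right)\rho^{2e}\ge\tfrac14\rho^{2k-2}>P(h).$$

By Lemma 3(b), $0<g(h')<\lambda$. The second claim follows from the optimality conditions. ■

Call $h'$ a *successor* of $h$ if it is a power of the other variable among $u,v$, and its degree is an integer of the form $r_sk$. The numerators of the $r_s$ are odd, so every successor has odd degree.

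**Lemma 6 (Induction)** *For each of the three scores, every successor of $h$ strictly outscores all successors of larger degree and all monomials that are not successors. If $h$ has no successor, the multiples of $z$ have equal scores and strictly outscore all other monomials.*

**Proof** We determine the sign of $P(h')$ for each $h'$ not divisible by $z$. The price is positive if $\deg h'<k$, by Lemma 5. It is positive if $h'$ contains both $u$ and $v$ or is a nonconstant even power of $u$, by Lemma 3(c). If $h'$ is any other power of the variable of $h$, every product $h(\boldsymbol x_i)h'(\boldsymbol x_i)$ is nonnegative, so the price is again positive.

In the remaining case, $h'$ is a power of the other variable, of degree $l\ge k$, and the exponent of $u$ in $hh'$ is odd. The only small examples on which $hh'$ is nonzero are $(a_j,b_j,0)$, $(-a_j,b_j,0)$ and $(\rho^2,\rho^2,0)$. So the sum in Eq. (4) is the expression of Lemma 2 plus $\Theta(\rho^{2(k+l)})$. The arguments of that expression are $(k,l)$ if $h=u^k$ and $(l,k)$ if $h=v^k$. Let $T$ be the corresponding maximum.

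The set of the $\sigma_j$ is closed under taking reciprocals, and $l\ge k$. Hence the first case of Lemma 2 occurs exactly when $h'$ is a successor. In the second case $P(h')>0$.

Suppose that $h'$ is a successor. Then $2k\le l\le r_{JB}k$, and the choice of $M$ gives $G(k+l)\le(M-1)k$. Therefore

$$\rho^{k+l}\ \ge\ T\ \ge\ \varepsilon^{(M+G)(k+l)}\ \ge\ \rho^{2k+l}/\varepsilon .\tag{5}$$

Both $c(h')=\frac12\rho^{2l}$ and $\rho^{2(k+l)}$ are at most $\rho^{2k+l}\le\varepsilon T$. It follows that

$$P(h')=-(1+o(1))\,wT/2 .$$

Now let $h''$ be a successor of larger degree, or a monomial that is not a successor. In the first case its maximum is at most $\rho T$, since all $a_j,b_j\le\rho$. In the second case $P(h'')\ge0$. Either way,

$$V(h')-V(h'')\ge(1-o(1))\,wT/2,\qquad V(h'')=O(\rho^{2k}).$$

Since $|h'|=O(\rho^l)$, Eq. (5) gives $3|h'|V(h'')=O(\rho^{2k+l})=O(\varepsilon T)$. This is smaller than $V(h')-V(h'')$, so Lemma 4 applies.

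If there is no successor, every $h''$ not divisible by $z$ has positive price, and so $V(h'')<P(h)=V(z)$. As $|z|=0$, Lemma 4 applies again. The multiples of $z$ coincide on the training set and have equal scores. ■

## 5. Reading the input from the regularization parameter

In the first round the model is the fitted bias, whose weight is controlled by $\theta$. It rewards the odd power $u^k$ in proportion to $\rho^k$. A competing term decays faster in $k$, and the balance between the two determines the degrees that are induced.

**Lemma 7 (First round)** *Fix one of the three scores. Given an odd $n>2B$, one can compute an interval $I_n$ of positive length, with rational endpoints and within the range of Eq. (1), that has the following property. For $\lambda\in I_n$, the $B$ top-scoring monomials under the fitted bias are $u^{n-2B+2},u^{n-2B+4},\dots,u^{n}$.*

**Proof** Here $P(h')=c(h')+\frac\theta2\sum' h'(\boldsymbol x_i)$. Put

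$$V_0=V(z)=P(1)=\frac{1+m_0\theta}2\in\left(\tfrac12,1\right].$$

The bias and the powers of $v$ have positive price. By Lemma 3(c) and Lemma 4, $z$ outscores every monomial other than its own multiples and the odd powers of $u$.

Let $k$ be odd. Define

$$(\kappa,\tau)=\begin{cases}(\theta,\ \rho)&\text{for the edge and GradBoost scores,}\\ (\theta-V_0/\lambda,\ \varepsilon)&\text{for the AdaBoost score.}\end{cases}$$

We claim that whenever $\kappa>0$, a strictly increasing function $S$ of the score satisfies

$$S(u^k)-S(z)=\Theta(\kappa\rho^k)-\Theta(\tau^k\rho^k).\tag{6}$$

Among the small examples, four have $|u|=\rho$, two have $u=a_0=\varepsilon\rho$, and the others have $|u|\le\varepsilon a_0$.

*Edge score.* We have $\sum' u_i^k=(-2+o(1))\rho^k$. Hence

$$V(u^k)-V_0=(1+o(1))\,\theta\rho^k-\tfrac12\rho^{2k},$$

which is Eq. (6). In particular $V(u^k)>0$.

*GradBoost score.* Take $S(h)=V(h)\big(1+\frac1N\sum' h(\boldsymbol x_i)^2\big)^{-1/2}$. For $u^k$ the second factor is $1-\Theta(\rho^{2k})$, and for $z$ it is 1. Eq. (6) follows from the previous display.

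*AdaBoost score.* Let $S$ be the score itself. For $z$ and $u^k$, the maximizing $\delta$ lies in $(0,\log3]$, as shown in Appendix A. The anchors have total importance weight $N(1-\theta)/2=\lambda+V_0$. The function maximized for $z$ is thus

$$H(\delta)=(\lambda+V_0)(1-e^{-\delta})-\lambda\delta,$$

with maximizer given by $e^{\delta_0}=1+V_0/\lambda$. For $u^k$ the function is $H+H_k$, where

$$H_k(\delta)=(1-e^{-\delta})(\nu^+-e^\delta\nu^-)$$

and $\nu^\pm$ is the contribution of the small examples to $\mu^\pm(u^k)$. On $[0,\log3]$ we have $H''\le-\lambda/3$ and $|H_k'|=O(\rho^k)$. Therefore

$$S(u^k)-S(z)=H_k(\delta_0)+O(\rho^{2k}).$$

Positive examples have importance weight $(1-\theta)/2$, and negative ones $(1+\theta)/2$. The four examples with $|u|=\rho$ contribute

$$(1+\theta-e^{\delta_0})\rho^k=\kappa\rho^k$$

to $\nu^+-e^{\delta_0}\nu^-$. Since $\delta_0=\Theta(1)$, the two examples with $u=a_0$ contribute

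$$\tfrac12\left(1-\theta-e^{\delta_0}(1+\theta)\right)a_0^k=-\Theta(a_0^k).$$

The remaining contributions and the error $O(\rho^{2k})$ are $O(\varepsilon a_0^k)$. As $1-e^{-\delta_0}=\Theta(1)$, this proves Eq. (6).

Now put $k_0=n-2B+2\ge3$ and require

$$\tau^{k_0-1}\le\kappa\le2\tau^{k_0-1}.\tag{7}$$

For each score, $\kappa$ is an explicit rational function of $\theta$, continuous on $[0,1/m_0]$. It is nonpositive at $0$, and at $1/m_0$ it is at least $1/(3m_0)>2\tau^2$. Hence Eq. (7) holds on an interval of values of $\theta$ with distinct rational endpoints, which can be computed from $n$. Let $I_n$ be its image under Eq. (1).

For odd $k\le k_0-2$ we have $\kappa\le2\tau\cdot\tau^k$, so the difference in Eq. (6) is negative. For odd $k\ge k_0$ we have $\tau^k\le\tau\kappa$, so the difference is $\Theta(\kappa\rho^k)$. It is then positive and, for small $\rho$, strictly decreasing over odd $k$. The $B$ best monomials are therefore $u^{k_0},u^{k_0+2},\dots,u^n$. ■

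## 6. Termination properties

We now assemble the lemmas. All statements hold for every choice of minimizers, removals and tie-breaking in Fig. 1.

**Theorem 8 (Simulation)** *Let $B\ge1$, and let $\Pi$ be a FRACTRAN program with $J$ fractions whose numerators and denominators are coprime to 6. There is a training set of $80JB+35$ examples, with rational instances $(u,v,z)\in[-1,1]^3$, that has the following property. Fix one of the three scores, an odd $n>2B$, and $\lambda\in I_n$. Let $n_1=n,n_2,\dots$ be the run of $\Pi$ from $n$. Then:*

*i. The objective $Q$ has a global minimizer supported on the single feature $z$.*

*ii. For every state $n_t$ of the run, the model in round $t+1$ has exactly one nonzero weight. It is on $u^{k_t}$ for odd $t$ and on $v^{k_t}$ for even $t$, where $k_t/n_t$ is a power of 3.*

*iii. If the program halts at state $n_L$, the booster stops in round $L+2$. Otherwise the booster never stops.*

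**Proof** Part i was shown in Sec. 3. In round 1 we have $V(z)>0$, and the booster adds the monomials of Lemma 7. By Lemma 5, the model in round 2 is the fitted model of $u^n$.

Suppose that the model in round $t+1$ is the fitted model of the monomial $h$ in part ii, and that all other members of $A$ have lower degree and are not divisible by $z$. The degree $k_t$ is odd, and the same fractions are applicable to $k_t$ as to $n_t$. The booster does not stop in this round, since $V(z)>0$.

If some fraction is applicable, let $f_j$ be the first. The $B$ successors of lowest degree come from the $B$ copies of $f_j$. By Lemma 6, exactly these are added. The largest of their degrees is $k_{t+1}=r_{jB}k_t$, which is $n_{t+1}$ times a power of 3. By Lemma 5, the next model is the fitted model of that successor. This completes the induction.

If no fraction is applicable, Lemma 6 shows that $B$ multiples of $z$ are added. The next model then has the same predictions as the fitted model of $z$, and the booster stops. ■

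**Theorem 9 (Undecidability)** *For every $B\ge1$ there is a fixed training set with rational instances in $[-1,1]^3$ such that the following holds for each of the three scores. There is a computable sequence of rationals $\lambda_e>0$, for each of which $Q$ attains its minimum, such that the booster of Fig. 1 stops at $\lambda=\lambda_e$ if and only if the $e$-th Turing machine halts. Consequently, no algorithm decides from $\lambda$ whether the booster stops, and no computable function of $\lambda$ bounds the length of the runs that stop.*

*The same conclusions hold for the booster started from $A=\emptyset$, with a fixed training set in $[-1,1]^7$.*

**Proof** Take the program of Theorem 1. In its fractions and inputs, replace the $i$-th prime by the $(i+2)$-th prime for every $i$. Then multiply each input by $3^B$. These changes preserve halting. They make all numerators and denominators coprime to 6, and all inputs odd and larger than $2B$.

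Apply Theorem 8, and let $\lambda_e$ be the midpoint of the interval of the $e$-th input. This gives the equivalence. A computable bound on the number of rounds would bound the length of every halting run of the program, and so would decide the halting problem. The start from $A=\emptyset$ is treated in Appendix B. ■

With one task, every mixed-norm penalty $\ell_1/\ell_p$ is the $\ell_1$ penalty. Theorem 9 therefore also rules out a general computable termination bound for the multitask versions of the booster.

The infinite runs in Theorem 8 do converge in value. If $w^\star$ is the optimal weight of $z$, convexity of the loss gives $Q-\min Q\le w^\star V(z)=O(\rho^{2k_t})$ in round $t+1$, and $k_t\ge2^t$. What is undecidable is whether the optimum is reached. The following routine observation shows that both the exact test and the presence of features of magnitude 1 are needed.

**Proposition 10** *Consider any version of the booster in which each round, unless it stops, adds a monomial that fails the termination test.*

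*(a) If the test is relaxed to $V(h)\le\eta$ for all $h$, with $\eta>0$, the booster stops within $1+m^2\log2/(2\eta^2)$ rounds.*

*(b) If all raw features have absolute value at most $r<1$, the booster with the exact test stops within $2^C$ rounds. Here $C$ is the number of monomials with $mr^{\deg h}\ge\lambda$.*

**Proof** The GradBoost score is a lower bound on the decrease of $Q$ (Duchi and Singer, 2009, Eq. (37)). In case (a), each induction step thus lowers $Q$ by at least $2\eta^2/m$, and $0\le Q\le m\log2$ throughout.

In case (b), $|g(h)|\le mr^{\deg h}$, so every support consists of some of the $C$ monomials. Each model minimizes $Q$ over its own support, and $Q$ strictly decreases. Hence no support repeats. ■

## 7. Conclusion

The termination condition of ℓ₁-regularized boosting certifies optimality over all products of features. We have shown that it cannot be accompanied by a computable bound on the number of rounds, or by a test for whether it will be met. This is so even when the training set is fixed and a single raw feature is optimal. A positive tolerance, or a scaling of the data strictly inside $(-1,1)$, restores termination.

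Our construction uses negative feature values and a third raw feature that serves as the halting state. We do not know whether termination is decidable for data in $[0,1]^d$, or for one or two raw features.

## References

G. Andrade, R. Frongillo, and G. Piliouras. No-regret learning in games is Turing complete. In *ACM Conference on Economics and Computation*, 2023.

A. Bastounis, A. C. Hansen, and V. Vlačić. The extended Smale's 9th problem. arXiv:2110.15734, 2021.

J. H. Conway. Unpredictable iterations. In *Proceedings of the 1972 Number Theory Conference*, University of Colorado, 1972.

J. H. Conway. FRACTRAN: a simple universal programming language for arithmetic. In *Open Problems in Communication and Computation*. Springer, 1987.

J. De Loera, J. Haddock, and L. Rademacher. The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential. In *ACM Symposium on Theory of Computing*, 2018.

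A. Demiriz, K. P. Bennett, and J. Shawe-Taylor. Linear programming boosting via column generation. *Machine Learning*, 46, 2002.

Y. Disser and N. Mosis. Wolfe's minimum-norm-point method generalizes the simplex method. arXiv:2611.12680, 2026.

Y. Disser and M. Skutella. The simplex algorithm is NP-mighty. In *ACM-SIAM Symposium on Discrete Algorithms*, 2015.

J. Duchi and Y. Singer. Boosting with structural sparsity. In *International Conference on Machine Learning*, 2009. Theorem and equation numbers refer to the long version.

J. Fearnley and R. Savani. The complexity of the simplex method. In *ACM Symposium on Theory of Computing*, 2015.

J. Mairal and B. Yu. Complexity analysis of the Lasso regularization path. In *International Conference on Machine Learning*, 2012.

M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

G. Rätsch, A. Demiriz, and K. P. Bennett. Sparse regression ensembles in infinite and finite hypothesis spaces. *Machine Learning*, 48, 2002.

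S. Rosset, G. Swirszcz, N. Srebro, and J. Zhu. ℓ₁ regularization in infinite dimensional feature spaces. In *Conference on Learning Theory*, 2007.

C. Rudin, I. Daubechies, and R. E. Schapire. The dynamics of AdaBoost: cyclic behavior and convergence of margins. *Journal of Machine Learning Research*, 5, 2004.

O. Viro. Dequantization of real algebraic geometry on logarithmic paper. In *European Congress of Mathematics, Vol. I*. Birkhäuser, 2001.

M. Warmuth, J. Liao, and G. Rätsch. Totally corrective boosting algorithms that maximize the margin. In *International Conference on Machine Learning*, 2006.

## Appendix A. Comparison of scores

**Proof of Lemma 4** The claim is immediate for the edge score, and for all scores if $V(h'')=0$. Assume that $V(h'')>0$.

For GradBoost, the denominator of the score is at most $N+|h'|$ for $h'$ and at least $N$ for $h''$. The claim follows from $(1+3|h'|)^2\ge1+|h'|/N$.

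For AdaBoost, let $\delta$ attain the score of $h''$. Since $g(h'')>\lambda$, we have $\delta>0$. The first-order condition $\mu^+e^{-\delta}-\mu^-e^\delta=\lambda$ gives

$$e^\delta\le\frac m\lambda\le\frac{5m_0}{2m_0-3}\le3 .$$

Put $\psi(x)=e^x-1-x$. For a monomial $h$ with $g(h)>\lambda$, the function maximized in the score has value $V(h)\delta-R(h)$ at this $\delta$, where

$$R(h)=\mu^+(h)\,\psi(-\delta)+\mu^-(h)\,\psi(\delta).$$

The anchors contribute the same amount $R_0$ to $R(h')$ and to $R(h'')$. Their total importance weight is at least $N/2-3\ge1$, so $R_0\ge\psi(-\delta)$. Moreover $\psi(\delta)\le e^\delta\psi(-\delta)$, an inequality equivalent to $\tanh(\delta/2)\le\delta/2$. Hence

$$R(h')\le R_0+3|h'|\,\psi(-\delta)\le(1+3|h'|)\,R(h'').$$

The score of $h'$ is therefore at least

$$V(h')\delta-R(h')>(1+3|h'|)\big(V(h'')\delta-R(h'')\big).$$

The last factor is the score of $h''$, which is positive. ■

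## Appendix B. Starting from the empty model

We prove the last claim of Theorem 9. The symbols $N,m_0,m$ keep their values. Add four raw features $s_1,\dots,s_4$ that vanish on the examples of Fig. 2, and add four groups of examples. In group $i$, $s_i=1$ and all other raw features are zero. Groups 1 and 2 have $K$ positive examples each, and groups 3 and 4 have $3N$ negative examples each. We choose $K$ large after fixing $\varepsilon$. All limits below are for $K\to\infty$, uniformly over the range of Eq. (1).

A monomial containing $s_i$ is either a power of $s_i$, which is the indicator of group $i$, or zero on the whole sample. Call the nonconstant monomials in $u,v,z$ *old*. They vanish on the new examples. We show that the booster first collects the bias and a power of each $s_i$, and that it then runs as before.

**The first round.** At $\boldsymbol w=\boldsymbol 0$, each of the three scores is asymptotic to $K$ for the bias and to $K/2$ for the powers of $s_1$ and $s_2$. It is bounded for all other monomials. So the first round adds the bias and $B-1$ powers of $s_1$ or $s_2$.

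**Collecting the indicators.** Suppose that $A$ consists of the bias and powers of at most three of the $s_i$. Call a group *missing* if $A$ contains no power of its feature. Let $b$ be the optimal bias weight, and put $\pi=1/(1+e^{-b})$.

The *mass* of a group is its total importance weight. If the group's feature has weight zero, the mass equals the *free mass*, which is $K(1-\pi)$ for a positive group and $3N\pi$ for a negative one. A group that is not missing has mass at most $\lambda$. If its free mass exceeds $\lambda$, then its weight is nonzero and its mass is exactly $\lambda$. The edge of the bias is

$$g(1)=(\text{positive masses})-(\text{negative masses})+\tfrac{N-1}2+m\left(\tfrac12-\pi\right).\tag{8}$$

We claim that $b\ne0$, that both free masses exceed $\lambda$, and that the feature of some missing group outscores all old monomials.

Suppose first that a positive group is missing. From $g(1)\le\lambda$ we get that $K(1-\pi)$ is bounded, so $\pi\to1$. Hence $b>0$, $g(1)=\lambda$ and $3N\pi>\lambda$. The negative masses are at least $\lambda$ each. The original examples contribute at most $m(1-\pi)\to0$ to $g(1)$. So the positive masses add up to more than $2\lambda$, which forces $K(1-\pi)>\lambda$. An old monomial has $|g|\le N(1-\pi)+m_0<\lambda$, and its score is zero. This proves the claim in this case.

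Suppose next that only negative groups are missing. If $b\ge0$, Eq. (8) gives

$$g(1)\le2\lambda-\lambda-\tfrac{3N}2+\tfrac{N-1}2<-\lambda,$$

which is impossible. Thus $b<0$, $g(1)=-\lambda$, and $K(1-\pi)>K/2>\lambda$. By Eq. (8), the negative masses add up to

$$3\lambda+\tfrac{N-1}2+m\left(\tfrac12-\pi\right)>2\lambda .$$

Hence $3N\pi>\lambda$, and this sum is at most $6N\pi$. With $\lambda\ge N/2-3$, $m=5N/4$ and $N\ge92$, it follows that $\pi>1/3$.

The feature of a missing group then has $\mu^->N$, $\mu^+=0$, $V>N/2$ and squared norm $3N$. An old monomial has $\mu^\pm\le2N/3+1$, $V\le N/4$ and squared norm at least $N$. The missing feature wins for the edge score. It wins for GradBoost, since $N/6>N/8$. The AdaBoost score is at most

$$\max_{\delta\ge0}\left[\mu(1-e^{-\delta})-\lambda\delta\right],\qquad \mu=\max(\mu^+,\mu^-),$$

with equality when one correlation is zero. This bound is strictly increasing for $\mu>\lambda$, so the missing feature wins here too. The claim follows.

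By the claim, the booster keeps the bias and at least one power of each indicator that it has collected. Every indicator has infinitely many powers, so the $B$ added monomials are all powers of missing indicators. After at most five rounds, $A$ consists of the bias and powers of all four $s_i$.

**The remaining run.** Take any model that occurs in the proof of Theorem 8. Its bias weight $b$ satisfies $0\le\tanh(b/2)\le1/m_0$, so both free masses exceed $\lambda$. We can therefore extend it by positive weights on $s_1,s_2$ and negative weights on $s_3,s_4$, chosen so that each group has mass $\lambda$.

The four contributions to $g(1)$ then cancel. The edge of the bias is unchanged, as are the edges and scores of all old monomials. The bias and the monomials containing some $s_i$ have violation zero. The extended model thus satisfies the optimality conditions whenever the original one does, and it has the same top-scoring monomials. The four new weights are nonzero, so some power of each $s_i$ stays in $A$.

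From this point on, the booster follows the run of Theorem 8 with the four extra weights attached. The extended fitted model of $z$ is a global minimizer, and the booster stops exactly when the program halts. ■
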